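\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[small]{titlesec}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{noitemsep,topsep=2pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{Limit Theorems in Finite and Infinite Variance\\ Quantum Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The central limit theorem gives the exact size of the classical Monte Carlo error and supplies its error bars. We determine what replaces it for quantum algorithms that make at most $n$ calls to a sampling circuit or its inverse, as $n\to\infty$. Consider scalar outputs with mean $\mu$, variance $\sigma^2>0$ and a finite moment of some order above two. A law is the limit of $n(\hat\mu_n-\mu)/\sigma$, for some estimator and all such samplers, if and only if its characteristic function vanishes outside $[-1,1]$. In particular, the normal law is impossible. We give the corresponding classification in every fixed dimension. For every finite nonsingular covariance we also find the exact local asymptotic minimax risk. For squared error it is the first Dirichlet eigenvalue of an ellipsoid, which in one dimension gives the root mean squared error $\pi\sigma/n$. For scalar outputs in the domain of attraction of a stable law of index $\alpha\in(1,2)$, where the variance is infinite, we obtain an explicit limit law. It yields confidence intervals that use no information about the tails, have asymptotically exact coverage for each such sampler, and have length of the order of the classical error with $n^2$ samples.
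\end{abstract}

\section{Introduction}
A Monte Carlo estimate is normally reported with an error bar, and the error bar comes from a limit theorem. When the variance is finite, the central limit theorem gives the law of the error. The theorems of H\'ajek and Le Cam then show that the sample mean is asymptotically the best estimator \cite{vdV98}. When the variance is infinite, as in heavy-tailed models of financial returns or network traffic, stable laws take the place of the normal law. Error bars can still be computed without knowing the tail index \cite{RW99,BGY26}.

The theory of quantum Monte Carlo has concentrated on orders of magnitude. After work of Heinrich \cite{Hei02}, Montanaro \cite{Mon15} and Hamoudi \cite{Ham21}, Kothari and O'Donnell \cite{KO23} obtained error $\calO(\sigma/n)$ from $n$ queries. Explicit worst-case upper bounds on the constant are reported in \cite{Sen26}. For $d$-dimensional outputs with covariance $\Sigma$, Cornelissen, Hamoudi and Jerbi \cite{CHJ22} obtained Euclidean error $\sqrt{d\tr\Sigma}/n$, up to logarithmic factors, when $n>d$. Blanchet, Szegedy and Wang \cite{BSW24} found the optimal order when the user knows a bound on a $(1+\delta)^{\text{th}}$ moment; see \cite{Hei02} for the earlier theory of $L_p$ summation and \cite{LLA26} for vector outputs. They emphasize that the guarantee one can give depends on what the user knows in advance, and they look for an algorithm that does not depend on $\delta$. These results leave open which laws the error can have, what the best constant is, and how to obtain calibrated error bars without prior information.

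In this paper we answer these questions asymptotically. With slightly more than two moments, we classify all universal limit laws of the standardized error. They are the position distributions of a quantum particle whose momentum is confined to a ball of radius $1/2$. With two moments, we find the exact local minimax risk, including the effect of side information in the form of known expectations. For regularly varying tails with infinite variance, we prove a limit theorem for a dyadic estimator of the kind considered in \cite{BSW24}, and we derive error bars that require neither $\delta$ nor a moment bound.

Our lower bounds apply to all adaptive algorithms with a fixed query budget. Their closest relatives come from quantum metrology, where one estimates the parameters of a known family of unitaries. For a single phase, the sine window and the constant $\pi$ are well known \cite{BDM99}, and Imai and Hayashi \cite{IH09} described the limit laws by Fourier transforms of functions on an interval. G\'orecki et al.\ \cite{GDWB20} proved the corresponding bound for adaptive protocols by using band-limited priors, an idea that we borrow. Dirichlet eigenvalues appear in the estimation of several phases \cite{GD22}. In Monte Carlo the whole distribution and the circuit's workspace are unknown, so there are infinitely many nuisance parameters, whose generators do not commute. We show that they cost nothing asymptotically.

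\section{Limit theorems for quantum Monte Carlo}\label{sec:results}
Let $X\in\R^d$ be the output of a sampler, with mean $\mu$ and covariance $\Sigma$. An \emph{$n$-query estimator} calls the sampler or its inverse at most $n$ times in every run; Section~\ref{sec:model} gives the details. The dimension $d$ is fixed throughout.

Let $K\subset\R^d$ be a convex body with $K=-K$. A \emph{window} on $K$ is a unit vector $\chi\in L^2(\R^d)$ that vanishes outside $K$. Put $\hat\chi(x)=(2\pi)^{-d/2}\int e^{-iu\cdot x}\chi(u)\,du$. Let $\calB(K)$ be the set of laws whose density is a countable mixture of densities $|\hat\chi|^2$, with $\chi$ a window on $K$. Finally, set
\[
K_\Sigma=\{u\in\R^d:\ u^\top\Sigma u\le 1/4\}.
\]
For $d=1$, the class $\calB(K_I)$ consists of exactly the laws whose characteristic function vanishes outside $[-1,1]$ (Section~\ref{sec:background}).

\begin{theorem}\label{thm:clt}
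Let $L$ be a probability law on $\R^d$.
\begin{enumerate}[label=(\alph*)]
\item If $L\in\calB(K_I)$, there are $n$-query estimators $\hat\mu_n$ such that
\begin{equation}\label{eq:clt}
n\,\Sigma^{-1/2}(\hat\mu_n-\mu)\Rightarrow L
\end{equation}
for every sampler with $\Sigma$ nonsingular and $\bE|X|^r<\infty$ for some $r>2$. For any fixed $\eta>0$, estimators with $(1+\eta)n$ queries achieve \eqref{eq:clt} for every sampler with $\Sigma$ finite and nonsingular. The estimators are told nothing about the law of $X$, and they also return a consistent estimate of $\Sigma$.
\item Conversely, if $n$-query estimators satisfy \eqref{eq:clt} for every bounded sampler with $\Sigma$ nonsingular, then $L\in\calB(K_I)$.
\item There are no $n$-query estimators for which $n(\hat\mu_n-\mu)$ has a centered normal limit for every Bernoulli sampler, even if the limiting variance may depend arbitrarily on the sampler.
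\end{enumerate}
\end{theorem}

Since $\Sigma$ is estimated consistently, part (a) gives confidence regions with asymptotically exact coverage.

The next theorem identifies the best possible risk, without assuming that the estimator has a limit law. We consider losses $\ell(x)=\phi(|x|)$, where $\phi:[0,\infty)\to[0,\infty)$ is nondecreasing and left-continuous, and $\phi(2t)\le C(1+\phi(t))$ for some constant $C$. Examples are $|x|$, $|x|^2$ and $\ind(|x|>z)$.

We also allow side information: the user may know that an additional output vector $Z$ has mean zero. For instance, $Z=|X|^{1+\delta}-C_{1+\delta}$ expresses exact knowledge of a moment. Set
\[
\Sigma_*=\Sigma-\Cov(X,Z)\Cov(Z)^{-1}\Cov(Z,X),
\]
and $\Sigma_*=\Sigma$ if there is no $Z$. For a sampler $U$, let $\calN_n(c)$ be the set of samplers $U'$ on the same space such that $\|U'-U\|\le c/n$, $\bE_{U'}Z=0$, and every event is at most twice as likely under $U'$ as under $U$.

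\begin{theorem}\label{thm:minimax}
Suppose that, under $U$, the vector $(X,Z)$ has finite nonsingular covariance and $\bE Z=0$. Then
\begin{equation}\label{eq:minimax}
\inf_{(\hat\mu_n)}\ \sup_{c>0}\ \liminf_{n\to\infty}\ \sup_{U'\in\calN_n(c)}
\bE_{U'}\,\ell\big(n(\hat\mu_n-\mu_{U'})\big)
\;=\;\lambda:=\inf_{\chi}\int\ell(x)|\hat\chi(x)|^2dx .
\end{equation}
The first infimum is over sequences of $n$-query estimators, and the second is over windows on $K_{\Sigma_*}$. The same holds with $\limsup$ in place of $\liminf$.
\end{theorem}

\begin{corollary}\label{cor:values}
The following hold in the local asymptotic minimax sense of Theorem~\ref{thm:minimax}.
\begin{enumerate}[label=(\alph*)]
\item Let $d=1$ and $\sigma^2=\Sigma_*$. The optimal root mean squared error is $\pi\sigma/n$. It corresponds to the law $L_*$ with density
\[
\frac{4\pi\cos^2(x/2)}{(\pi^2-x^2)^2}.
\]
The optimal mean absolute error is $(2.3155\ldots)\sigma/n$. The optimal coverage of $\hat\mu_n\pm z\sigma/n$ is the largest eigenvalue of the kernel $\frac{\sin z(u-v)}{\pi(u-v)}$ on $[-\frac12,\frac12]$.
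\item For $\ell(x)=|x|^2$ and any $d$, the risk $\lambda$ is the first Dirichlet eigenvalue of $-\Delta$ on $K_{\Sigma_*}$, and
\[
\tr\Sigma_*^{1/2}\le\sqrt\lambda\le\pi\tr\Sigma_*^{1/2}.
\]
If $\Sigma_*=\sigma^2I$, then $\sqrt\lambda$ equals $2\sigma$ times the first positive zero of the Bessel function $J_{d/2-1}$.
\end{enumerate}
\end{corollary}

\begin{remark}
The quantity $\tr\Sigma^{1/2}$ never exceeds the quantity $\sqrt{d\tr\Sigma}$ of \cite{CHJ22}, and it can be smaller by a factor of order $\sqrt d$. On the other hand, the bounds of \cite{KO23,CHJ22} hold for finite $n$, uniformly over samplers. Ours are asymptotic.
\end{remark}

For infinite variance we take $d=1$ and assume that $X$ is in the domain of attraction of a stable law of index $\alpha\in(1,2)$. This means that, as $x\to\infty$,
\begin{equation}\label{eq:rv}
\bP[|X|>x]\text{ is regularly varying with index }-\alpha,\qquad
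\frac{\bP[X>x]}{\bP[|X|>x]}\to p\in[0,1].
\end{equation}
Choose $a_N$ with $N\,\bP[|X|>a_N]\to1$. The average of $N$ classical samples has error of order $a_N/N$.

\begin{theorem}\label{thm:heavy}
Consider samplers satisfying \eqref{eq:rv} with $1<\alpha<2$.
\begin{enumerate}[label=(\alph*)]
\item There is an $n$-query estimator that takes a cutoff $M$ as input and has the following property. If $n^2\bP[|X|>M_n]\to\gamma\in(0,\infty)$, then $n^2(\hat\mu_n-\mu)/M_n$ converges in law to the variable $T_{\alpha,p,\gamma}$ defined in \eqref{eq:T}.
\item There is an $n$-query algorithm that is given only $n$ and $\beta\in(0,1)$ and returns an interval $I_n$. For every such sampler,
\[
\bP[\mu\in I_n]\to1-\beta\qquad\text{and}\qquad |I_n|=\calO_{\bP}(a_{n^2}/n^2).
\]
\item The rate is locally optimal. For every such sampler $U$ there are $c>0$ and samplers $U_n$, with the same $\alpha$ and $p$, such that the following holds for large $n$. We have $\|U_n-U\|\le 1/(10n)$, and every $n$-query estimator has error at least $c\,a_{n^2}/n^2$ with probability at least $0.45$ under $U$ or under $U_n$.
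\end{enumerate}
\end{theorem}

\section{The Model}\label{sec:model}
Constants depend on what is counted, so we fix the model precisely. It is the synthesizer model of \cite{KO23,BSW24}. A \emph{sampler} is a unitary $U$ on a separable space $L^2(\Omega)$ with a distinguished unit vector $|0\rangle$. Measuring $\psi=U|0\rangle$ gives an outcome $\omega\in\Omega$, which may include arbitrary garbage. A known function $X(\omega)$ reads off the output. We write $\bE f=\int f|\psi|^2$.

A \emph{query} applies $I$, $U$ or $U^\dagger$ according to a control register. Thus the reflection
\[
2|\psi\rangle\langle\psi|-I=U(2|0\rangle\langle0|-I)U^\dagger
\]
costs two queries. Operations that do not depend on $U$ are free. They include exact arithmetic on $X(\omega)$ and operations on auxiliary registers, which may be continuous. We make no claims about gate counts.

By deferring measurements, any $n$-query estimator can be written as $n$ queries interleaved with fixed isometries, followed by a projective measurement. Replacing $U$ by $U'$ changes the final state by at most $n\|U-U'\|$ in norm. It therefore changes the output law by at most the same amount in total variation.

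We use the following result only for a preliminary estimate.

\begin{theorem}[\cite{KO23}]\label{thm:KO}
For a scalar output with variance $\sigma^2$ and any integer $k\geq1$, the mean can be estimated to within $\sigma/k$, with probability at least $2/3$, using $\calO(k)$ queries.
\end{theorem}

\section{Background on band-limited laws}\label{sec:background}
By Plancherel's theorem, the density $|\hat\chi|^2$ has characteristic function $\int\overline{\chi(u)}\chi(u+s)\,du$. Expanding in an orthonormal basis, we see that $L\in\calB(K)$ if and only if
\begin{equation}\label{eq:cf}
\int e^{is\cdot x}L(dx)=\int\langle\chi(u),\chi(u+s)\rangle\,du
\end{equation}
for some function $\chi$ with values in a separable Hilbert space that vanishes outside $K$ and has $\int\|\chi\|^2=1$. In particular, the characteristic function vanishes outside $2K$.

In one dimension the converse holds. By a theorem of Boas and Kac \cite{BK45}, every characteristic function that vanishes outside $[-1,1]$ has the form \eqref{eq:cf} with a scalar window on $[-\frac12,\frac12]$.

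A change of variables shows that the law of $W$ is in $\calB(K_I)$ if and only if the law of $\Sigma^{1/2}W$ is in $\calB(K_\Sigma)$. We also need a closure property.

\begin{lemma}\label{lem:closed}
Let $L_i\in\calB((1+\epsilon_i)K)$ with $\epsilon_i\to0$, and suppose that $L_i\to L$ vaguely. Then $L=wL'$ for some $w\in[0,1]$ and $L'\in\calB(K)$.
\end{lemma}
\begin{proof}
Write $\int f\,dL_i=\tr(\rho_if)$, where $f$ acts by multiplication and $\rho_i$ is the corresponding mixture of the projections $|\hat\chi\rangle\langle\hat\chi|$. The trace class is the dual of the compact operators. So, along a subsequence, $\rho_i$ converges weak-$*$ to some $\rho\ge0$ with $\tr\rho\le1$.

Let $P_\epsilon$ be the projection onto the Fourier transforms of functions supported in $(1+\epsilon)K$. For each $\epsilon>0$ we have $\rho_i=P_\epsilon\rho_iP_\epsilon$ for large $i$. Hence $\rho=P_\epsilon\rho P_\epsilon$, and letting $\epsilon\to0$ gives $\rho=P_0\rho P_0$. If $f$ is continuous with compact support, then $fP_1$ is Hilbert--Schmidt, so
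\[
\int f\,dL=\lim_i\tr(\rho_ifP_1)=\tr(\rho f).
\]
Diagonalizing $\rho$ proves the lemma, with $w=\tr\rho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:values} from Theorem~\ref{thm:minimax}]
We have $\int|x|^2|\hat\chi|^2=\int|\nabla\chi|^2$. So for squared error, $\lambda$ is the first Dirichlet eigenvalue. On $[-\frac12,\frac12]$ this is $\pi^2$, with eigenfunction $\sqrt2\cos\pi u$, whose squared Fourier transform is the density of $L_*$. The value for a ball is standard.

For the bounds in (b), take $\Sigma_*=\operatorname{diag}(\sigma_i^2)$ and put $S=\sum_i\sigma_i$. The box with half-sides $(4\sigma_iS)^{-1/2}$ lies in $K_{\Sigma_*}$ and has first eigenvalue $\pi^2S^2$. In the other direction, Heisenberg's inequality and Cauchy--Schwarz give
\[
S\le2\sum_i\sigma_i\|u_i\chi\|\,\|x_i\hat\chi\|\le\Big(\int|x|^2|\hat\chi|^2\Big)^{1/2}.
\]

For $d=1$ and $\ell(x)=|x|$, the number $\lambda$ is the first Dirichlet eigenvalue of $(-d^2/du^2)^{1/2}$. On $[-1,1]$ this is $1.15777\ldots$ \cite{KKMS10}, and it scales inversely with the length of the interval. Finally, $\int_{-z}^z|\hat\chi|^2$ is the quadratic form of the kernel in (a), as in \cite{SP61}.
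\end{proof}

\section{Upper Bounds}\label{sec:upper}
We begin with a preliminary estimate whose error is controlled at all confidence levels simultaneously.

\begin{lemma}\label{lem:pilot}
Fix $\eta>0$. For large $n$ there is an estimator $m$ that takes a number $s$ as input, uses at most $\eta n$ queries, and satisfies $\bE|n(m-\mu)|^k\le C(k,\eta,d)\,s^k$ for every $k\ge1$ whenever $\bE|X|^2\le s^2$.
\end{lemma}
\begin{proof}
Treating the coordinates separately, we may assume $d=1$. Let $J=\lfloor n^{1/4}\rfloor$. For $1\le j\le J$, take the median of $\calO(j)$ runs of Theorem~\ref{thm:KO}, using at most $\eta n/(2j^2)$ queries in all. This gives $x_j$ with
\[
\bP[|x_j-\mu|>r_j]\le2^{-j},\qquad r_j=Csj^3/(\eta n).
\]
Put $m_{J+1}=0$ and $r_{J+1}=s$. For $j=J,\dots,1$, let $m_j$ be the point of $[m_{j+1}-r_{j+1},m_{j+1}+r_{j+1}]$ nearest to $x_j$. Return $m=m_1$.

With probability at least $1-2^{1-j}$ we have $|x_i-\mu|\le r_i$ for all $i\ge j$. In that case downward induction gives $|m_j-\mu|\le r_j$, and hence $|m-\mu|\le jr_j$. In every case $|m-\mu|\le2s+Jr_J=\calO(s)$. Since $n^k2^{-J}\to0$, the moment bounds follow.
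\end{proof}

For a real function $Y$ on $\Omega$, define the unitary $G_Y$ and the vector $v$ by
\[
G_Y=\big(2|\psi\rangle\langle\psi|-I\big)\,\frac{1+iY}{1-iY},\qquad v=(1-iY)\psi .
\]
Up to a sign convention, $G_Y$ is the operator of Kothari and O'Donnell, whose analysis uses the fact that $v$ is nearly fixed when $\bE Y$ is small. We need a sharper statement. When $Y$ has unit variance, $v$ acquires the phase $\bE Y$ at each step, and the error accumulated over $n$ steps tends to zero. Write $Y_T$ for $Y$ clipped to $[-T,T]$.

\begin{lemma}\label{lem:phase}
Let the sampler and $Y$ depend on $n$, and put $\nu=\bE Y$. Suppose that $\nu=\calO(1/n)$, that $\bE Y^2\to1$, and that $\bE[Y^2\ind(|Y|>\epsilon n)]\to0$ for every $\epsilon>0$. Then
\[
\max_{0\le k\le n}\|G_Y^kv-e^{ik\nu}v\|\to0 .
\]
\end{lemma}
\begin{proof}
For any bounded function $g$, direct calculation gives
\begin{equation}\label{eq:identity}
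(G_Y-I)\,gv=2\big(\bE[(1+iY)g]-g\big)\psi .
\end{equation}
By the last hypothesis we can choose $T=o(n)$ with $\bE(Y-Y_T)^2\to0$. Then $\bE Y_T\to0$ and $\bE[YY_T]\to1$. Take $g=1-\nu Y_T/2$ and $v'=gv$, so that $\|v'-v\|\le|\nu|T\|v\|/2\to0$. By \eqref{eq:identity} and $i\nu v=\nu(i+Y)\psi$,
\[
(G_Y-I)v'-i\nu v=\nu\Big(i\big(1-\bE[YY_T]\big)-\bE Y_T+Y_T-Y\Big)\psi .
\]
The right side has norm $o(1/n)$. Also $\|(e^{i\nu}-1)v'-i\nu v\|\le|\nu|\,\|v'-v\|+\nu^2\|v\|=o(1/n)$. Hence $\|G_Yv'-e^{i\nu}v'\|=o(1/n)$. Summing over at most $n$ steps and replacing $v'$ by $v$ proves the lemma.
\end{proof}

The state $\psi$ has squared overlap only about $1/2$ with $v/\|v\|$, so we prepare $v$ itself. Fix $\tau>0$ and now let $T=\tau n$. Prepare $\psi$ and append a qubit whose amplitude on $|1\rangle$ is $(1-iY_T)/\sqrt{1+T^2}$. Under the hypotheses of Lemma~\ref{lem:phase}, we have $\bE(Y-Y_T)^2\to0$, so the $|1\rangle$ component has norm $\sin\vartheta=(\sqrt2+o(1))/T$.

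Apply $l=\lfloor\pi T/(4\sqrt2)\rfloor$ rounds of amplitude amplification \cite{BHMT02}. The coefficient of the normalized $|1\rangle$ component becomes $\sin((2l+1)\vartheta)$, which tends to $1$. The resulting circuit $S_Y$ thus satisfies $\|S_Y|0\rangle-v|1\rangle/\sqrt2\|\to0$. Together with Lemma~\ref{lem:phase}, this gives
\begin{equation}\label{eq:kick}
\max_{0\le k\le n}\big\|S_Y^\dagger G_Y^kS_Y|0\rangle-e^{ik\nu}|0\rangle\big\|\to0 .
\end{equation}
For large $n$, the circuits $S_Y$ and $S_Y^\dagger$ together use $2(2l+1)\le3\tau n$ queries.

\medskip
\noindent{\bf The estimator.} Fix $\eta>0$ and $L\in\calB(K_I)$. Put $\tau=\eta/8$, and draw a window $\chi$ from the mixture that defines $L$. We read out a vector of phases by a Fourier transform, as in \cite{Jor05,CHJ22}.
\begin{enumerate}
\item Draw $\lceil\sqrt n\,\rceil$ ordinary samples. Let $\hat\Sigma$ be their covariance matrix, or $I$ if that matrix is singular. Let $s^2$ be one plus their average of $|X|^2$.
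\item Compute $m$ by Lemma~\ref{lem:pilot}, using $\eta n/2$ queries.
\item Prepare a register in the state $\int\chi(u)|u\rangle\,du$. Controlled on $u$, apply $S_Y^\dagger G_Y^kS_Y$ to $|0\rangle$, where
\[
Y=\frac{u}{|u|}\cdot\hat\Sigma^{-1/2}(X-m),\qquad k=\lfloor n|u|\rfloor .
\]
\item Fourier transform the register and measure it, obtaining $y$. Return $\hat\mu_n=m+\hat\Sigma^{1/2}y/n$.
\end{enumerate}
The same queries serve all values of $u$. Since $|u|\le1/2$, the controlled powers of $G_Y$ need at most $n/2$ reflections, that is, at most $n$ queries. For large $n$ the total is at most $(1+\eta)n$.

\begin{prop}\label{prop:upper}
Let the sampler depend on $n$. Suppose that the variables $|X|^2$ are uniformly integrable and that their covariance matrices $\Cov(X)$ converge to a nonsingular $\Sigma$. Then $\hat\Sigma\to\Sigma$ in probability, and the law of $n\hat\Sigma^{-1/2}(\hat\mu_n-\mu)$ converges to $L$ in total variation.
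\end{prop}
\begin{proof}
We apply the weak law of large numbers for uniformly integrable arrays. It shows that $\hat\Sigma\to\Sigma$ and $s^2-\bE|X|^2\to1$ in probability. By Lemma~\ref{lem:pilot}, $n(m-\mu)$ is then tight. After conditioning on steps 1 and 2, it suffices to treat deterministic sequences with $\hat\Sigma\to\Sigma$ and $n(m-\mu)$ bounded.

Put $b=n\hat\Sigma^{-1/2}(\mu-m)$. For every sequence of directions $u/|u|$, the function $Y$ satisfies the hypotheses of Lemma~\ref{lem:phase}. So \eqref{eq:kick} holds uniformly in $u$. Moreover $k\nu=u\cdot b+\calO(1/n)$. The state after step 3 is therefore within $o(1)$ of
\[
\int e^{iu\cdot b}\chi(u)|u\rangle\,du\otimes|0\rangle,
\]
uniformly in $\chi$. For this state, $y-b$ has density $|\hat\chi|^2$. Finally, $n\hat\Sigma^{-1/2}(\hat\mu_n-\mu)=y-b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}(a)]
The statement with $(1+\eta)n$ queries follows from Proposition~\ref{prop:upper} and Slutsky's lemma.

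To remove $\eta$, let $\mathcal C_k$ be the class of samplers with $\bE|X|^{2+1/k}\le k$ and $\Sigma\succeq I/k$. Run the estimator with $\eta=1/k$ and with $\lfloor n/(1+\eta)\rfloor$ in place of $n$. Every sequence in $\mathcal C_k$ has a subsequence to which Proposition~\ref{prop:upper} applies. Hence there are increasing integers $n_k$ with the following property. For all $n\ge n_k$ and all samplers in $\mathcal C_k$, the estimator uses at most $n$ queries, $\bP[\|\hat\Sigma-\Sigma\|>1/k]\le1/k$, and the law of $n\Sigma^{-1/2}(\hat\mu_n-\mu)$ is within Prokhorov distance $1/k$ of the law of $(1+1/k)W$, where $W\sim L$.

Given $n$, use the largest $k$ with $n_k\le n$. A sampler with nonsingular covariance and a moment of order above two belongs to $\mathcal C_k$ for all large $k$, so \eqref{eq:clt} holds for it.
\end{proof}

\subsection{Mean absolute error and other losses}
Convergence in law does not control an unbounded loss. As in \cite{BSW24} we clip the output, but here we clip it around the preliminary estimate.

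\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
Fix $\eta,R>0$ and a window $\chi$ on $K_{\Sigma_*}$ with $\int\ell|\hat\chi|^2<\infty$. Such windows exist, because $\phi$ grows at most polynomially. Let $W$ have density $|\hat\chi|^2$.

Estimate the regression matrix $\Cov(X,Z)\Cov(Z)^{-1}$ by its empirical version $\hat B$, using $\lceil\sqrt n\,\rceil$ ordinary samples. Put $n'=\lfloor n/(1+3\eta)\rfloor$. Apply the estimator above to the output $X-\hat BZ$, with parameter $n'$ and with $L$ the law of $\Sigma_*^{-1/2}W$. Call the result $\tilde\mu$. Also apply Lemma~\ref{lem:pilot} to $X$, with $\eta n'$ queries and $s^2=2\bE_U|X|^2$, obtaining $m$. Return the projection $\hat\mu_n$ of $\tilde\mu$ onto the ball of radius $R/n$ around $m$. For large $n$ this takes at most $n$ queries.

Consider any sequence $U'_n\in\calN_n(c)$, with means $\mu'$. Along it, $|(X,Z)|^2$ is uniformly integrable and the covariances converge to those under $U$. Given $\hat B$, the output $X-\hat BZ$ has mean exactly $\mu'$, and its covariance tends to $\Sigma_*$ in probability. Proposition~\ref{prop:upper} gives $n(\tilde\mu-\mu')\Rightarrow(1+3\eta)W$.

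Let $D=n|m-\mu'|$. If $D\le R$, then $n|\hat\mu_n-\mu'|\le\min(n|\tilde\mu-\mu'|,2R)$. Otherwise $n|\hat\mu_n-\mu'|\le2D$. The function $\phi(\min(|x|,2R))$ is bounded and almost everywhere continuous, so
\[
\limsup_n\bE\,\ell\big(n(\hat\mu_n-\mu')\big)\le\bE\,\phi\big((1+3\eta)|W|\big)+\limsup_n\bE[\phi(2D)\ind(D>R)].
\]
By Lemma~\ref{lem:pilot}, the last term tends to zero as $R\to\infty$, uniformly in $c$ and in the sequence. By dominated convergence, the first term tends to $\bE\,\ell(W)$ as $\eta\to0$. Taking the infimum over $\chi$ finishes the proof.
\end{proof}

\section{Lower bounds}\label{sec:lower}
We perturb the sampler by small rotations and show that the final state of any algorithm is a band-limited function of the perturbation. Let $g:\Omega\to\R^d$ be bounded, with $\bE g=0$ and nonsingular covariance $F$. For $t\in\R^d$ put
\[
A(t)=\frac12\sum_{i=1}^dt_i\big(|g_i\psi\rangle\langle\psi|-|\psi\rangle\langle g_i\psi|\big),\qquad U_t=e^{A(t)}U .
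\]
The operator $A(t)$ is anti-Hermitian, and $\|A(t)\|=\frac12\sqrt{t^\top Ft}$. This is the support function of the ellipsoid $K_{F^{-1}}$. Let $B_\zeta$ denote the closed ball of radius $\zeta$ about the origin.

\begin{lemma}\label{lem:band}
Let $\kappa$ be a Schwartz function with $\|\kappa\|_2=1$ whose Fourier transform vanishes outside $B_\zeta$. Draw $h$ from the density $|\kappa|^2$. Run any $n$-query algorithm on $U_{h/n}$, and let $y\in\R^d$ be its output. Then the law of $y-h$ belongs to $\calB(K_{F^{-1}}+B_\zeta)$.
\end{lemma}
\begin{proof}
Let $\Psi(h)$ be the final state. Each query is the controlled sum of $I$, $e^{A(h/n)}U$ and $U^\dagger e^{-A(h/n)}$. Since $A$ is linear, $\Psi$ extends to an entire function on $\mathbb C^d$. For real $t$ and $t'$, the Lie product formula gives $\|e^{\pm(A(t)+iA(t'))}\|\le e^{\|A(t')\|}$. Multiplying over the $n$ queries, we get
\[
\|\Psi(h+ih')\|\le\exp\Big(\tfrac12\sqrt{h'^\top Fh'}\Big).
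\]
By the Paley--Wiener--Schwartz theorem \cite[Theorem 7.3.1]{Hor90}, every coordinate of $\Psi$ is the Fourier transform of a distribution supported in $K_{F^{-1}}$. Since $\|\Psi(h)\|=1$ for real $h$, it follows that
\[
\kappa(h)\Psi(h)=(2\pi)^{-d/2}\int e^{iu\cdot h}f(u)\,du,
\]
where the vector-valued function $f$ vanishes outside $K_{F^{-1}}+B_\zeta$ and has $\int\|f\|^2=1$.

Let $\mathsf y$ be the vector of commuting observables that the algorithm measures at the end. By Plancherel's theorem,
\[
\bE\,e^{is\cdot(y-h)}=\int|\kappa(h)|^2e^{-is\cdot h}\langle\Psi(h),e^{is\cdot\mathsf y}\Psi(h)\rangle\,dh
=\int\langle f(u),e^{is\cdot\mathsf y}f(u+s)\rangle\,du .
\]
This is \eqref{eq:cf} with $\chi(u)=e^{iu\cdot\mathsf y}f(u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}(b) and (c)]
Take a sampler on a finite space with $\mu=0$ and $\Sigma=I$, and let $g=X$, so that $F=I$. The mean $\mu(t)$ and covariance $\Sigma(t)$ under $U_t$ are smooth in $t$, and $D\mu(0)=\bE[Xg^\top]=I$. Choose an open neighborhood $V$ of $0$ on which $\mu(\cdot)$ is a diffeomorphism and $\Sigma(\cdot)$ is nonsingular. Let $\hat t\in V$ solve $\mu(\hat t)=\hat\mu_n$ if there is a solution, and let $\hat t=0$ otherwise. If \eqref{eq:clt} holds, the delta method gives, for each $t\in V$,
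\[
n(\hat t-t)\Rightarrow D\mu(t)^{-1}\Sigma(t)^{1/2}W\quad\text{under }U_t,\qquad W\sim L .
\]
Call this limit law $L_t$.

Let $\kappa_0\in C_c^\infty(V)$ have unit $L^2$ norm, and draw $t$ from $|\kappa_0|^2$. Then $h=nt$ has density $|n^{-d/2}\kappa_0(h/n)|^2$. The Fourier transform of $n^{-d/2}\kappa_0(\cdot/n)$ is concentrated at scale $1/n$. Cutting it off smoothly inside $B_{n^{-1/2}}$ and normalizing therefore changes the function by $o(1)$ in $L^2$, and changes the law of $h$ by $o(1)$ in total variation.

Apply Lemma~\ref{lem:band} with $y=n\hat t$. It shows that the law of $n(\hat t-t)$ is within $o(1)$ in total variation of a law in $\calB(K_I+B_{n^{-1/2}})$. Dominated convergence and Lemma~\ref{lem:closed} now give
\begin{equation}\label{eq:mix}
\int|\kappa_0(t)|^2L_t\,dt\in\calB(K_I).
\end{equation}
As the support of $\kappa_0$ shrinks to $0$, this mixture converges weakly to $L$. A second use of Lemma~\ref{lem:closed} proves (b).

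For (c), take $d=1$ and $X=\pm1$, which is an affine image of a Bernoulli variable. Under the assumption in (c), the delta method gives limits $L_t$ that are centered normal, and the derivation of \eqref{eq:mix} is unchanged. A mixture of centered normal laws has a strictly positive characteristic function. This contradicts \eqref{eq:cf}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
Fix a sequence of estimators. Let $\mathcal R$ be its risk, that is, the quantity inside the first infimum in \eqref{eq:minimax}. Fix $\epsilon>0$.

We first choose $g$. Let $V$ be the vector $(X-\mu,Z)$, and let $\tilde V$ be a bounded centered approximation of $V$ in mean square. Let $g$ consist of the first $d$ coordinates of $(\bE[\tilde VV^\top])^{-1}\tilde V$. Then
\[
\bE g=0,\qquad\bE[g(X-\mu)^\top]=I,\qquad\bE[gZ^\top]=0 .
\]
As $\tilde V\to V$, the covariance $F$ of $g$ tends to the upper left block of $\Cov(V)^{-1}$, which is $\Sigma_*^{-1}$. So we can choose $g$ and $\zeta>0$ such that $K_{F^{-1}}+B_\zeta\subset(1+\epsilon)K_{\Sigma_*}$. Fix $\kappa$ as in Lemma~\ref{lem:band}.

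For small $t$, the unit vectors $U_t|0\rangle$ and $\sqrt{1+t\cdot g}\,\psi$ both equal $(1+t\cdot g/2)\psi+\calO(|t|^2)$, and their inner product is real. Composing $U_t$ with a planar rotation gives a sampler $U'_t$ that prepares the second vector and has $\|U_t'-U_t\|=\calO(|t|^2)$. Under $U'_t$, the mean of $X$ is exactly $\mu+t$ and the mean of $Z$ is zero. For each $c_0$ there is thus a $c$ such that $U'_{h/n}\in\calN_n(c)$ for all $|h|\le c_0$ and all large $n$. For these $h$, the output laws under $U'_{h/n}$ and $U_{h/n}$ differ by $\calO(c_0^2/n)$ in total variation.

Apply Lemma~\ref{lem:band} with $y=n(\hat\mu_n-\mu)$. For any $M>0$, the maximal risk over $\calN_n(c)$ is at least
\[
\inf_{L\in\calB((1+\epsilon)K_{\Sigma_*})}\int\min(\ell,M)\,dL\;-\;M\,\bP[|h|>c_0]\;-\;\calO(Mc_0^2/n).
\]
Letting $n\to\infty$ and then $c_0\to\infty$ shows that $\mathcal R$ is at least this infimum, for every $\epsilon$ and $M$. So there are laws $L_i\in\calB((1+1/i)K_{\Sigma_*})$ with $\int\min(\ell,i)\,dL_i\le\mathcal R+1/i$.

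Pass to a subsequence that converges on the one-point compactification of $\R^d$. By Lemma~\ref{lem:closed}, the limit is $wL'+(1-w)\delta_\infty$ with $L'\in\calB(K_{\Sigma_*})$. Extended by the value $\sup\phi$ at infinity, $\ell$ is lower semicontinuous. Applying the portmanteau theorem to $\min(\ell,M)$ and letting $M\to\infty$, we obtain
\[
\mathcal R\ge w\int\ell\,dL'+(1-w)\sup\phi\ge\lambda.\qedhere
\]
\end{proof}

\section{Infinite variance and $\delta$-independent error bars; Takeaway}\label{sec:heavy}
Assume \eqref{eq:rv}. We split $X$ into dyadic pieces below a cutoff, as in \cite{Hei02,Mon15,BSW24}. The budget of a piece will depend only on its distance from the cutoff. We use standard facts about regular variation, namely Karamata's theorem and Potter's bounds, from \cite{BGT87}.

\medskip
\noindent{\bf One piece.} Let $0\le f\le1$ and $r=\bE f(X)=\sin^2\theta$, with $\theta\in[0,\pi/2]$. The initial state of amplitude estimation is a superposition of orthogonal eigenvectors of the Grover iterate, with eigenvalues $e^{\pm2i\theta}$ \cite{BHMT02}. Apply the $k$th power of the iterate, controlled on the sine window \cite{BDM99}
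\[
\sum_{k=1}^{q-1}c_k|k\rangle,\qquad c_k=\sqrt{2/q}\,\sin(\pi k/q).
\]
This takes at most $2q$ queries. Measure the conjugate angle $\varphi\in(-\pi,\pi]$ and return $\hat r=\sin^2(\varphi/2)$.

Then $\hat r$ has the law of $\sin^2(\theta+\xi/2)$, where $\xi$ has the symmetric density $\frac1{2\pi}|\sum_kc_ke^{-ik\xi}|^2$. By Parseval's identity, $\bE|1-e^{i\xi}|^2=4\sin^2(\pi/2q)$, so $\bE\xi^2=\calO(q^{-2})$. Since $|\sin^2(\theta+\xi/2)-r|\le\sqrt r\,|\xi|+\xi^2/4$, we get
\begin{equation}\label{eq:ae}
\bE|\hat r-r|=\calO\big(\sqrt r/q+1/q^2\big).
\end{equation}
Riemann sums and Scheff\'e's lemma show that $q\xi\Rightarrow L_*$ as $q\to\infty$.

\medskip
\noindent{\bf The estimator.} Put $w_j=16(j+1)^2$ and $J=\lceil3\log_2n\rceil$. For $s=\pm1$ and $0\le j\le J$, estimate
\[
r_{s,j}=\bE\Big[\frac{sX}{2^{-j}M}\,\ind\big(2^{-j-1}M<sX\le2^{-j}M\big)\Big]
\]
by an independent run with $q=\lfloor n/w_j\rfloor$. Return $\hat\mu_n=M\sum_{s,j}s2^{-j}\hat r_{s,j}$. The number of queries is at most $4n\sum_jw_j^{-1}<n/2$.

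To describe the limit, put $p_1=p$, $p_{-1}=1-p$ and $b_\alpha=\alpha(2^{\alpha-1}-1)/(\alpha-1)$. Let the $W_{s,j}$ be independent with law $L_*$, and define
\begin{equation}\label{eq:T}
T_{\alpha,p,\gamma}=-\frac{\gamma\alpha(2p-1)}{\alpha-1}
+\sum_{s=\pm1}\sum_{j\ge0}s2^{-j}\Big(\sqrt{\gamma p_sb_\alpha2^{j\alpha}}\;w_jW_{s,j}+\frac{w_j^2W_{s,j}^2}4\Big).
\end{equation}
The series converges in $L^1$, uniformly for $(\alpha,p,\gamma)$ in compact subsets of $(1,2)\times[0,1]\times(0,\infty)$. Its terms are independent and have no atoms, so its distribution function $F_{\alpha,p,\gamma}$ is continuous. By P\'olya's theorem, $F_{\alpha,p,\gamma}$ depends continuously on the parameters in the uniform norm.

\begin{proof}[Proof of Theorem~\ref{thm:heavy}(a)]
Write $M=M_n$. The values with $|X|\le2^{-J-1}M$ contribute at most $M/n^3$ to the mean. Hence
\[
\frac{n^2(\hat\mu_n-\mu)}M=-\frac{n^2}M\bE[X\ind(|X|>M)]+\sum_{s}\sum_{j\le J}s2^{-j}n^2(\hat r_{s,j}-r_{s,j})+\calO(1/n).
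\]
By Karamata's theorem, the first term tends to the constant in \eqref{eq:T}. For fixed $j$, regular variation gives $n^2r_{s,j}\to\gamma p_sb_\alpha2^{j\alpha}$. Therefore
\[
n^2\hat r_{s,j}\Rightarrow\Big(\sqrt{\gamma p_sb_\alpha2^{j\alpha}}+w_jW_{s,j}/2\Big)^2 .
\]
By independence, any fixed finite part of the sum converges to the corresponding part of \eqref{eq:T}.

It remains to bound the other terms. Fix $\alpha'\in(\alpha,2)$. Potter's bounds give $\bP[|X|>x]\le C(M/x)^{\alpha'}\bP[|X|>M]$ for $x_0\le x\le M$. After dividing $C$ by $\bP[|X|>x_0]$, the same bound holds for $0<x<x_0$. So $n^2r_{s,j}=\calO(2^{j\alpha'})$ uniformly in $n$ and $j$. By \eqref{eq:ae}, the expected absolute value of the $j$th term is
\[
\calO\big(w_j2^{-j(1-\alpha'/2)}+w_j^22^{-j}\big).
\]
This is summable in $j$, uniformly in $n$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}(b)]
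We choose the cutoff by quantum maximum finding \cite{DH96}, as Hamoudi does \cite{Ham21}. The resulting value of $\gamma$ is random and unobserved. However, its law does not depend on the sampler, and this is enough for calibration.

Order the outcomes by $|X|$, breaking ties with an independent uniform variable. Let $Q$ be the probability of exceeding the current record, with $Q=1$ initially. Search repeatedly for a new record by amplitude amplification with unknown success probability \cite{BHMT02}. Each search costs $\calO(Q^{-1/2})$ queries in expectation. It returns a sample conditioned on exceeding the record, and so it multiplies $Q$ by an independent uniform variable. Stop before the total number of queries would exceed $n/4$. Let $M$ be the final record value of $|X|$, and put $\Gamma_n=n^2Q$. The evolution of $Q$ and of the query count is the same for every sampler, so the law of $\Gamma_n$ is known.

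We claim that $\log\Gamma_n$ is tight. The successive values of $-\log Q$ form a Poisson process of rate one. So reaching $Q\le x$ costs $\calO(1+\int_x^1t^{-3/2}dt)=\calO(x^{-1/2})$ queries in expectation. Markov's inequality gives $\bP[\Gamma_n>\gamma]=\calO(\gamma^{-1/2})$. In the other direction, an attempt with $k$ Grover iterations costs $2k+1$ queries, and it takes $Q$ from above $x$ to at most $x$ with probability at most $(2k+1)^2x$. The sum of $(2k+1)^2$ over all attempts is at most $n^2$. Hence $\bP[\Gamma_n\le\gamma]\le\gamma$, which proves the claim.

We have $\bP[|X|>M]\le Q\le\bP[|X|\ge M]$, with $M$ held fixed in these probabilities. By regular variation, $n^2\bP[|X|>M]/\Gamma_n\to1$ in probability, and $M/a_{n^2}$ is tight.

Now run the dyadic estimator with cutoff $M$, and put $T_n=n^2(\hat\mu_n-\mu)/M$. By a subsequence argument, the convergence in (a) is uniform over cutoffs for which $n^2\bP[|X|>M]$ lies in a fixed compact subset of $(0,\infty)$. Conditioning on the record search therefore gives
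\begin{equation}\label{eq:pivot}
\sup_x\big|\bP[T_n\le x]-H_n(x;\alpha,p)\big|\to0,\qquad H_n(x;\alpha,p):=\bE\,F_{\alpha,p,\Gamma_n}(x).
\end{equation}
The function $H_n$ is known to the algorithm, and it is continuous in $x$.

Finally, draw $\lfloor n/4\rfloor$ fresh ordinary samples and keep the $\lfloor\sqrt n\rfloor$ largest in absolute value. Their Hill estimator $\hat\alpha$, clipped to $[1+1/n,2-1/n]$, is consistent for $\alpha$. The fraction $\hat p$ of them that are positive is consistent for $p$ \cite{Res07}. By the tightness of $\log\Gamma_n$ and continuity in the parameters,
\[
\sup_x|H_n(x;\hat\alpha,\hat p)-H_n(x;\alpha,p)|\to0\quad\text{in probability}.
\]
Let $x_-$ and $x_+$ be the $\beta/2$ and $1-\beta/2$ quantiles of $H_n(\cdot\,;\hat\alpha,\hat p)$, and return
\[
I_n=\big[\hat\mu_n-Mx_+/n^2,\ \hat\mu_n-Mx_-/n^2\big].
\]
The quantiles are independent of $T_n$, so \eqref{eq:pivot} gives $\bP[\mu\in I_n]\to1-\beta$. They are also tight, which gives the bound on the length.
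\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}(c)]
By symmetry we may assume $p>0$. Let $a=a_{n^2}$ and $E=\{Ca<X\le2Ca\}$, where $C$ is a large constant. Then $n^2\bP[E]\to p(1-2^{-\alpha})C^{-\alpha}$. Let $U_n$ be $U$ followed by the planar rotation that takes $\psi$ to its normalized restriction to the complement of $E$. This leaves $\alpha$ and $p$ unchanged, and $\|U_n-U\|\le\arcsin\sqrt{\bP[E]}\le1/(10n)$ for large $n$.

The two means differ by at least $(Ca-|\mu|)\bP[E]=\Omega(a/n^2)$. The two output laws of any $n$-query estimator differ by at most $0.1$ in total variation. So the two probabilities of erring by at least half the difference of the means sum to at least $0.9$.
\end{proof}

At the boundary $\alpha=2$, the laws of Theorem~\ref{thm:clt} remain attainable even if the variance is infinite, provided the norming constant is supplied.

\begin{prop}\label{prop:two}
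Let $d=1$, and suppose that $V(x)=\bE[X^2\ind(|X|\le x)]$ is slowly varying and unbounded. Suppose the user is given a sequence $a=a(n)\to\infty$ with $n^2V(a)/a^2\to1$. For any $L\in\calB(K_I)$ and $\eta>0$, there are estimators with $(1+\eta)n$ queries such that $n^2(\hat\mu_n-\mu)/a\Rightarrow L$.
\end{prop}
\begin{proof}
Put $X'=(n/a)X\ind(|X|\le a)$. Then $\bE X'^2\to1$, and $\bE X'\to0$ because $n/a\to0$. For $0<\epsilon<1$,
\[
\bE[X'^2\ind(|X'|>\epsilon n)]=n^2\big(V(a)-V(\epsilon a)\big)/a^2\to0 .
\]
Run steps 2--4 of Section~\ref{sec:upper} on $X'$, with $\hat\Sigma=1$ and $s=2$. The hypotheses of Lemma~\ref{lem:phase} hold, so the proof of Proposition~\ref{prop:upper} applies. Multiply the result by $a/n$. By Karamata's theorem, the truncation changes the mean by $o(V(a)/a)=o(a/n^2)$.
\end{proof}

\subsection{The Pareto distribution -- a case study}
Let $\bP[X>x]=x^{-\alpha}$ for $x\ge1$. For $\alpha>2$ the variance is $\sigma^2=\alpha/((\alpha-1)^2(\alpha-2))$. Our results give the following.

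\begin{center}
\begin{tabular}{l|c|c|c|c}
Tail & Queries & Error scale & Limit law & Prior information\\\hline
$\alpha>2$ & $n$ & $\sigma/n$ & $L_*$ & none\\[3pt]
$\alpha=2$ & $(1+\eta)n$ & $\sqrt{2\log n}/n$ & $L_*$ & the scale\\[3pt]
$1<\alpha<2$ & $n$ & $n^{-2(\alpha-1)/\alpha}$ & $T_{\alpha,1,1}$ & the cutoff $n^{2/\alpha}$
\end{tabular}
\end{center}

In the last row, Theorem~\ref{thm:heavy}(b) dispenses with the cutoff. An interval of length $\calO_{\bP}(\epsilon)$ and asymptotically exact coverage then costs $\epsilon^{-\alpha/(2\alpha-2)}$ queries. This is the exponent of the ideal algorithm in \cite{BSW24}, which is given the probability of every dyadic interval. It is better than the cost $\epsilon^{-(1+\delta)/2\delta}$ obtained from any finite $(1+\delta)^{\text{th}}$ moment.

\medskip
\noindent{\bf Conclusion:} Prior information plays two different roles. Some information about the tails, such as a moment bound, is needed for a guarantee that holds for all samplers at a finite $n$, as \cite{BSW24} points out. Our intervals give no such guarantee. Asymptotically, however, the queries themselves supply the error bars in the finite variance case and under \eqref{eq:rv}. With finite variance, an exactly known expectation reduces $\Sigma$ to $\Sigma_*$, just as a classical control variate does, and it can do no more. Two questions remain open. For $\alpha<2$ we have found one limit law at the optimal rate, but no classification and no optimal constant. We also do not know whether the constant $\pi$ can be attained uniformly over all samplers with a given variance.

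\begin{thebibliography}{GDWB20}

\bibitem[BDM99]{BDM99}
V.~Bu\v{z}ek, R.~Derka, and S.~Massar.
\newblock Optimal quantum clocks.
\newblock {\em Physical Review Letters}, 82:2207--2210, 1999.

\bibitem[BGT87]{BGT87}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels.
\newblock {\em Regular Variation}.
\newblock Cambridge University Press, 1987.

\bibitem[BGY26]{BGY26}
J.~Blanchet, P.~Glynn, and W.~Yang.
\newblock Extending subsampling to sequential stopping.
\newblock arXiv:2609.00717, 2026.

\bibitem[BHMT02]{BHMT02}
G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp.
\newblock Quantum amplitude amplification and estimation.
\newblock {\em Contemporary Mathematics}, 305:53--74, 2002.

\bibitem[BK45]{BK45}
R.~P. Boas and M.~Kac.
\newblock Inequalities for Fourier transforms of positive functions.
\newblock {\em Duke Mathematical Journal}, 12:189--206, 1945.

\bibitem[BSW24]{BSW24}
J.~Blanchet, M.~Szegedy, and G.~Wang.
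\newblock Quadratic speed-up in infinite variance quantum Monte Carlo.
\newblock arXiv preprint, January 2024.

\bibitem[CHJ22]{CHJ22}
A.~Cornelissen, Y.~Hamoudi, and S.~Jerbi.
\newblock Near-optimal quantum algorithms for multivariate mean estimation.
\newblock In {\em Proceedings of STOC}, 2022.

\bibitem[DH96]{DH96}
C.~D\"urr and P.~H{\o}yer.
\newblock A quantum algorithm for finding the minimum.
\newblock arXiv:quant-ph/9607014, 1996.

\bibitem[GD22]{GD22}
W.~G\'orecki and R.~Demkowicz-Dobrza\'nski.
\newblock Multiple-phase quantum interferometry: real and apparent gains of measuring all the phases simultaneously.
\newblock {\em Physical Review Letters}, 128:040504, 2022.

\bibitem[GDWB20]{GDWB20}
W.~G\'orecki, R.~Demkowicz-Dobrza\'nski, H.~M. Wiseman, and D.~W. Berry.
\newblock $\pi$-corrected Heisenberg limit.
\newblock {\em Physical Review Letters}, 124:030501, 2020.

\bibitem[Ham21]{Ham21}
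Y.~Hamoudi.
\newblock Quantum sub-Gaussian mean estimator.
\newblock In {\em Proceedings of ESA}, 2021.

\bibitem[Hei02]{Hei02}
S.~Heinrich.
\newblock Quantum summation with an application to integration.
\newblock {\em Journal of Complexity}, 18:1--50, 2002.

\bibitem[H\"or90]{Hor90}
L.~H\"ormander.
\newblock {\em The Analysis of Linear Partial Differential Operators I}.
\newblock Springer, second edition, 1990.

\bibitem[IH09]{IH09}
H.~Imai and M.~Hayashi.
\newblock Fourier analytic approach to phase estimation in quantum systems.
\newblock {\em New Journal of Physics}, 11:043034, 2009.

\bibitem[Jor05]{Jor05}
S.~P. Jordan.
\newblock Fast quantum algorithm for numerical gradient estimation.
\newblock {\em Physical Review Letters}, 95:050501, 2005.

\bibitem[KKMS10]{KKMS10}
T.~Kulczycki, M.~Kwa\'snicki, J.~Ma{\l}ecki, and A.~St\'os.
\newblock Spectral properties of the Cauchy process on half-line and interval.
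\newblock {\em Proceedings of the London Mathematical Society}, 101:589--622, 2010.

\bibitem[KO23]{KO23}
R.~Kothari and R.~O'Donnell.
\newblock Mean estimation when you have the source code; or, quantum Monte Carlo methods.
\newblock In {\em Proceedings of SODA}, pages 1186--1215, 2023.

\bibitem[LLA+26]{LLA26}
B.~Luo, C.~Liu, J.~Allcock, S.~Zhang, and J.~C.~S. Lui.
\newblock Quantum speedups for stochastic optimization with heavy-tailed noise.
\newblock arXiv:2607.25492, 2026.

\bibitem[Mon15]{Mon15}
A.~Montanaro.
\newblock Quantum speedup of Monte Carlo methods.
\newblock {\em Proceedings of the Royal Society A}, 471:20150301, 2015.

\bibitem[Res07]{Res07}
S.~I. Resnick.
\newblock {\em Heavy-Tail Phenomena: Probabilistic and Statistical Modeling}.
\newblock Springer, 2007.

\bibitem[RW99]{RW99}
J.~P. Romano and M.~Wolf.
\newblock Subsampling inference for the mean in the heavy-tailed case.
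\newblock {\em Metrika}, 50:55--69, 1999.

\bibitem[Sen26]{Sen26}
S.~Senge.
\newblock LAIF: Autoresearch for the rest of us.
\newblock arXiv:2612.01141, Section 10.21.3, 2026.

\bibitem[SP61]{SP61}
D.~Slepian and H.~O. Pollak.
\newblock Prolate spheroidal wave functions, Fourier analysis and uncertainty, I.
\newblock {\em Bell System Technical Journal}, 40:43--63, 1961.

\bibitem[vdV98]{vdV98}
A.~W. van~der Vaart.
\newblock {\em Asymptotic Statistics}.
\newblock Cambridge University Press, 1998.

\end{thebibliography}
\end{document}
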